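\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newtheorem*{question*}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SINE}{\mathscr{S}}
\newcommand{\PW}{\mathscr{PW}}
\newcommand{\dH}{\dot H_{1/2}(\SINE)}
\newcommand{\id}{\mathrm{id}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Cameron--Martin theorem for the sine-process}
\author{Claude}
\date{Autonomous unpublished manuscript}

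\begin{abstract}
We find all Borel automorphisms of the line under which the sine-process is quasi-invariant. The square root of the Jacobian must differ from $1$ by a square-integrable function and, up to a reflection and a set of finite measure, the displacement must lie in the $1/2$-Sobolev space of the sine kernel. Any other automorphism preserving the Lebesgue measure class takes the sine-process to a singular measure. For increasing homeomorphisms preserving the Lebesgue measure class, the criterion and the dichotomy are proved for the sine-$\beta$ process with any $\beta>0$.\\[2pt]
MSC: 60G55, 60G30, 60B20\\
Keywords: sine-process, quasi-symmetry, Cameron--Martin theorem, Palm measure, sine-$\beta$ process
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Statement of the main results}

Bufetov~\cite{B-exp} has expressed the exponential moment of an additive functional of the sine-process, for a real test function of Sobolev regularity $1/2$, as a Gaussian Laplace transform times a Fredholm determinant. For a Gaussian measure, the quadratic form in the Laplace transform also decides which shifts preserve the measure class: this is the Cameron--Martin theorem. For a point process, the counterpart of a shift is a displacement of the particles by a transformation of the line. We find all invertible transformations that preserve the measure class of the sine-process. The role of the Cameron--Martin space is played by the space on which the regularized additive functionals of~\cite{B-exp} are defined.

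Let $\SINE(x,y)=\frac{\sin\pi(x-y)}{\pi(x-y)}$. We use the same letter for the orthogonal projection of $L_2(\R)$ onto the Paley--Wiener space $\PW$. For a locally trace class orthogonal projection $K$, let $\Prob_K$ be the point process with correlation functions $\det(K(x_i,x_j))$; thus $\Prob_\SINE$ is the sine-process. We write $\#_B(X)$ for the number of particles of a configuration $X$ in a set $B$, and $S_f(X)=\sum_{x\in X}f(x)$. Let $\dH$ be the space of real Borel functions $u$ such that
\begin{equation*}
\|u\|_\SINE^2=\iint_{\R^2}|u(x)-u(y)|^2\,\SINE(x,y)^2\,dx\,dy<+\infty .
\end{equation*}
This is the seminorm of~\cite{B-exp,B-quasi}: for bounded compactly supported $u$ the integral equals $2\Var S_u$. The space $\dH$ contains the constants and all real functions in $L_2(\R)$.

By an \emph{automorphism} we mean a Borel bijection $T$ of $\R$, considered modulo null sets, that preserves the class of the Lebesgue measure. Its Jacobian $J_T$ is defined by $|T(B)|=\int_BJ_T\,dx$. The image of a configuration under $T$ may have accumulation points, so we view point processes as measures on the space of all countable subsets of $\R$, with the $\sigma$-algebra generated by the functions $\#_B$. We call $T$ a \emph{quasi-symmetry} of a process $\Prob$ if $T_*\Prob$ and $\Prob$ are equivalent. A Borel bijection with this property for $\Prob_\SINE$ must be an automorphism, since $|B|=0$ exactly when $\#_B=0$ almost surely.

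\begin{theorem}\label{thm:main}
For an automorphism $T$ the following are equivalent:
\begin{enumerate}
\item[(a)] $T$ is a quasi-symmetry of the sine-process;
\item[(b)] the measures $T_*\Prob_\SINE$ and $\Prob_\SINE$ are not mutually singular;
\item[(c)] $\sqrt{J_T}-1\in L_2(\R)$, and there are a sign and a function $u\in\dH$ such that $\pm T(x)=x+u(x)$ outside a set of finite Lebesgue measure.
\end{enumerate}
\end{theorem}

No continuity is assumed. Thus the measure class of the sine-process remembers the order and the metric of the line, up to the errors allowed in~(c).

For monotone maps the determinantal structure is not needed. Let $\Prob_\beta$ be the sine-$\beta$ process~\cite{KS,VV}, normalized to have intensity one, so that $\Prob_2=\Prob_\SINE$.

\begin{theorem}\label{thm:beta}
Let $\beta>0$, and let the automorphism $T$ be an increasing homeomorphism. If
\begin{equation}\label{eq:crit}
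\sqrt{T'}-1\in L_2(\R)\quad\text{and}\quad T-\id\in\dH,
\end{equation}
then $T_*\Prob_\beta$ and $\Prob_\beta$ are equivalent. Otherwise they are mutually singular.
\end{theorem}

\begin{remark*}
The displacement of a quasi-symmetry may be unbounded, while a displacement tending to zero may produce a singular measure. Let $\alpha>0$ and let $\varepsilon>0$ be small. The map $x+\varepsilon\log^\alpha(e+x^2)$ is a quasi-symmetry exactly when $\alpha<1/2$, and the map $x+\varepsilon\tanh(x)\log^{-\alpha}(e+x^2)$ exactly when $\alpha>1/2$. Indeed, the substitution $x=\pm e^t$ reduces~\eqref{eq:crit} to the convergence of $\int^\infty t^{2\alpha-2}dt$ in the first case and of $\int^\infty t^{-2\alpha}dt$ in the second.
\end{remark*}

A step function does not belong to $\dH$. Steps of integer height lead to the reduced Palm measures $\Prob_\SINE^{q_1,\dots,q_k}$: up to equivalence, deleting $k$ particles is the same as moving a half-line away by $k$ units.

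\begin{theorem}\label{thm:palm}
Let $q_1,\dots,q_k\in\R$ be distinct and let $T$ be an automorphism. The measures $T_*\Prob_\SINE$ and $\Prob_\SINE^{q_1,\dots,q_k}$ are equivalent if $\sqrt{J_T}-1\in L_2(\R)$ and, for some sign and some $u\in\dH$,
\begin{equation*}
\pm T(x)=x+k\chi_{(0,+\infty)}(x)+u(x)
\end{equation*}
outside a set of finite measure. Otherwise they are mutually singular.
\end{theorem}

Assign to an automorphism $T$ the unitary operator $U_Tf=\sqrt{J_T}\,f\circ T$.

\begin{corollary}\label{cor:fock}
An automorphism $T$ is a quasi-symmetry of the sine-process if and only if the commutator $[U_T,\SINE]$ is Hilbert--Schmidt and the Fredholm operator $\SINE U_T|_{\PW}$ has index zero.
\end{corollary}

This is the Shale--Stinespring condition~\cite{SS} for $U_T$ to be implemented in the fermionic Fock space of $\SINE$, together with conservation of charge.

We first prove Theorem~\ref{thm:beta}. Sufficiency comes from an entropy estimate. For necessity, we move the configurations $X$ and $T(X)$ towards each other. By convexity of the logarithmic interaction this increases the product of their likelihoods, and the gain must remain bounded on the common part of the two measures. Theorem~\ref{thm:main} is then reduced to Theorem~\ref{thm:beta}: pair correlations force $T$ to be locally an isometry, with square-summable errors.

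\begin{question*}
The last reduction uses $\beta=2$. What are the non-monotone quasi-symmetries of $\Prob_\beta$ for $\beta\ne2$?
\end{question*}

\subsection{Historical remarks}

The admissible shifts of the Wiener measure go back to Cameron and Martin~\cite{CM}. For the Poisson process, the condition $\sqrt{J_T}-1\in L_2$ alone is the criterion of quasi-invariance, by a theorem of Skorohod~\cite{Sk}. Vershik, Gelfand and Graev~\cite{VGG} built representations of diffeomorphism groups from quasi-invariant point processes. Olshanski~\cite{O1} proved that the gamma kernel process is quasi-invariant under finite permutations, and later~\cite{O2} studied the relation between equivalence of determinantal measures and of fermionic quasi-free states.

The closest predecessor of Theorem~\ref{thm:main} is the theorem of Bufetov~\cite{B-quasi} that the sine-process, among other processes with integrable kernels, is quasi-invariant under compactly supported diffeomorphisms; see also~\cite{BS,Rom}. A change of variables formula involving regularized functionals of pairs of particles is developed in~\cite[Section~4]{B-excess}. For $\Prob_\beta$, quasi-invariance under compactly supported maps follows from the work of Dereudre, Hardy, Lebl\'e and Ma\"ida~\cite{DHLM}. These results give sufficient conditions. We know of no earlier description of all quasi-symmetries of the sine-process, even among diffeomorphisms.

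Several of our tools have a history. Changes of variables in log-gases were used by Johansson~\cite{J}. A pair of opposite deformations with a slowly varying cutoff is familiar from Fr\"ohlich and Pfister~\cite{FP}. Displacement convexity was applied to the infinite log-gas by Erbar, Huesmann and Lebl\'e~\cite{EHL}. Lemma~\ref{lem:HS} is the standard computation of the overlap of two fermionic states, cf.~\cite{SS,PS}. Lemma~\ref{lem:pairs} rests on a spectral gap inequality of a kind known for discrete determinantal measures, cf.~\cite{AOR}.

\section{Beginning of the proof: conditional measures and the Sobolev seminorm}\label{sec:prelim}

In Sections~\ref{sec:prelim}--\ref{sec:nec} we write $\Prob=\Prob_\beta$. This process is invariant under translations and reflections. Unless stated otherwise, the constants $C,c>0$ may depend on $\beta$ and on the map under consideration, but never on cutoff parameters.

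We use two known facts. The first is the bound of Najnudel and Vir\'ag~\cite{NV}: for every bounded interval $I$,
\begin{equation}\label{eq:var}
\Var\#_I\le C\log(2+|I|).
\end{equation}
Together with the ergodic theorem it gives $\#_{[0,t]}/t\to1$ almost surely. Integration by parts then shows that $\sum_{y\in X}y^{-1}$ converges in principal value almost surely, and that its tails tend to zero in $L_2(\Prob)$. The second fact describes the conditional measures.

\begin{theorem*}[\cite{DHLM}; for $\beta=2$ see \cite{Ghosh,B-cond}]
Let $I$ be a compact interval. Almost surely $k=\#_I(X)$ is determined by $X\setminus I$. Given $X\setminus I$, the particles in $I$ have joint density proportional to
\begin{equation}\label{eq:DLR}
\prod_{i<j}|x_i-x_j|^\beta\,\prod_{i=1}^k\ \lim_{p\to\infty}\prod_{y\in X\setminus I,\ |y|\le p}\Bigl|1-\frac{x_i}{y}\Bigr|^\beta .
\end{equation}
\end{theorem*}

By the preceding remarks, the limit in~\eqref{eq:DLR} is continuous and positive on $I$. A change of variables in~\eqref{eq:DLR} gives the following.

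\begin{lemma}\label{lem:compact}
An automorphism $V$ equal to the identity outside a compact interval is a quasi-symmetry of $\Prob$, and $d(V^{-1}_*\Prob)/d\Prob=\exp\Lambda_V$, where
\begin{equation*}
\Lambda_V(X)=\sum_{x\in X}\log J_V(x)+\beta\lim_{p\to\infty}\sum_{\substack{x,y\in X\cap[-p,p]\\ x<y}}\log\Bigl|\frac{V(y)-V(x)}{y-x}\Bigr| .
\end{equation*}
In particular, $\E\exp\Lambda_V=1$.
\end{lemma}

\begin{lemma}\label{lem:div}
If $0\le f\le1$ and $\int f\,dx=+\infty$, then $S_f=+\infty$ almost surely.
\end{lemma}

\begin{proof}
We may assume that $\int_0^\infty f\,dx=+\infty$. Suppose that the event $A=\{S_f<+\infty\}$ has probability $3\alpha>0$. By~\eqref{eq:var} there is $L$ with $\Prob(\#_{[0,L]}=0)<\alpha$. For $j\ge0$ let $I_j=[jL,(j+1)L]$, let $\mathcal F_j$ be generated by $X\cap(-\infty,jL)$, and let $\xi_j$ be the mean of $f$ over the particles in $I_j$, or zero if there are none. L\'evy's conditional Borel--Cantelli lemma gives $\sum_j\E(\xi_j\mid\mathcal F_j)<+\infty$ almost surely on $A$.

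Let $\zeta_j$ be the minimum over $I_j$ of the one-particle marginal of the normalized density~\eqref{eq:DLR} for $I=I_j$, with $\zeta_j=0$ if $I_j$ is empty. Then $\zeta_j>0$ whenever $I_j$ is occupied, and
\begin{equation*}
\E(\xi_j\mid\mathcal F_j)\ge Z_j\int_{I_j}f\,dx,\qquad Z_j=\E(\zeta_j\mid\mathcal F_j).
\end{equation*}
The $Z_j$ are identically distributed and $\Prob(Z_0=0)\le\Prob(\zeta_0=0)<\alpha$. Hence $\Prob(Z_j\le\varepsilon)<\alpha$ for some $\varepsilon>0$ and all $j$. The sum $\sum_jZ_j\int_{I_j}f$ is bounded on some event $A'\subset A$ of probability at least $2\alpha$. But $\E(Z_j\chi_{A'})\ge\varepsilon\alpha$, so the integral of this sum over $A'$ is infinite, a contradiction.
\end{proof}

Suppose that probability measures $\Prob$ and $\Q$ are not mutually singular, and let $\theta>0$ be the mass of their minimum $\Prob\wedge\Q$. Integrating the triangle inequality against $\Prob\wedge\Q$ gives, for any $W$ square-integrable under both measures,
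\begin{equation}\label{eq:means}
\theta\,|\E_\Prob W-\E_\Q W|\le\sqrt{\Var_\Prob W}+\sqrt{\Var_\Q W}.
\end{equation}

For an automorphism $T$ set
\begin{equation*}
h(T)=\|\sqrt{J_T}-1\|_{L_2},\qquad \delta(T)=\sup_A|T_*\Prob(A)-\Prob(A)| .
\end{equation*}
Both quantities are invariant under inversion and subadditive under composition. The total variation distance between $(NF)_*\Prob$ and $N_*\Prob$ equals $\delta(F)$, so we have the following principle:
\begin{equation}\label{eq:closure}
\begin{gathered}
\text{if $T=N_nF_n$, where the $N_n$ are quasi-symmetries and $\delta(F_n)\to0$,}\\
\text{then $T_*\Prob\ll\Prob$.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:norm}
Let $\omega_u(s)=\|u(\cdot+s)-u\|_{L_2}$. With absolute constants,
\begin{equation*}
\|u\|_\SINE^2\asymp\iint_{\R^2}\frac{|u(x)-u(y)|^2}{1+(x-y)^2}\,dx\,dy\asymp\sum_{k\ge0}\frac{\sup_{[k,k+1]}\omega_u^2}{1+k^2}.
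\end{equation*}
Every $u\in\dH$ has the form $u_0+u_1$, where $u_1\in L_2$, and $u_0$ is Lipschitz with $u_0'\in L_2$ and $|u_0'|\le1/2$.
\end{lemma}

\begin{proof}
Each of the three quantities is at most a constant times the next. For $s\ge0$, square the inequality $\omega_u(s)\le\omega_u(s+t)+\omega_u(t)$, multiply by $\sin^2\pi(s+t)$ and integrate in $t$:
\begin{equation*}
\omega_u(s)^2\le C\int_{1/4}^{3/4}\bigl(\omega_u(s+t)^2\sin^2\pi(s+t)+\omega_u(t)^2\bigr)\,dt .
\end{equation*}
This bounds the third quantity by $C\int\omega_u(s)^2\SINE(s,0)^2ds=C\|u\|_\SINE^2$.

If $u\in\dH$, then $u$ is locally square-integrable and $\omega_u$ is locally bounded. Set $u_0(x)=R^{-1}\int_0^R\!\int_0^1u(x+s+t)\,ds\,dt$. Then $u-u_0\in L_2$. The derivative $u_0'$ is a moving average of $u(\cdot+1)-u$ over intervals of length $R$, so $u_0'\in L_2$ and $|u_0'|\le\omega_u(1)R^{-1/2}$. Take $R$ large.
\end{proof}

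In particular, a bi-Lipschitz change of variable changes $\|u\|_\SINE$ by a bounded factor.

\section{Homeomorphisms: sufficiency}\label{sec:suff}

In this section and the next, all homeomorphisms are increasing automorphisms. Relative entropy is denoted by $\Ent(\,\cdot\mid\cdot\,)$.

\begin{lemma}\label{lem:ent}
Let $V=\id+v$ be a homeomorphism such that $v$ has compact support and $V'\ge\kappa>0$. Then, with $C$ depending only on $\beta$ and $\kappa$,
\begin{equation*}
\Ent(V_*\Prob\mid\Prob)\le C\bigl(h(V)^2+\|v\|_\SINE^2\bigr).
\end{equation*}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:compact}, the entropy equals $\Ent(\Prob\mid V^{-1}_*\Prob)=-\E\Lambda_V$. Define $\Lambda_V^p$ as $\Lambda_V$, but with the sum over pairs restricted to $0<y-x\le p$. Let $I$ be a compact interval containing the support of $v$. For $x\in I$ and large $|y|$, the term of the pair $\{x,y\}$ is $-v(x)/y+O(y^{-2})$. Hence, for large $p$ and with $C_V$ depending on $V$,
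\begin{equation*}
|\Lambda_V-\Lambda_V^p|\le C_V\,\#_I\cdot\Bigl(\Bigl|\,\mathrm{v.p.}\!\sum_{|y|>p}\frac1y\Bigr|+\sum_{|y|>p/2}\frac1{y^2}+\frac1p\sum_{||y|-p|\le C_V}1\Bigr),
\end{equation*}
where the sums are over $y\in X$. The expression in parentheses tends to zero in $L_2(\Prob)$, so $\E\Lambda_V^p\to\E\Lambda_V$.

By stationarity there is a measure $\rho$ on $(0,+\infty)$ such that
\begin{equation*}
\E\sum_{x<y}F(x,y)=\iint F(x,x+s)\,dx\,d\rho(s),
\end{equation*}
and $\rho((k,k+1])\le\E(\#_{[0,1]}\#_{[k,k+2]})\le C$ for all $k\ge0$. Put $\Phi(t)=t-1-\log t$. The integrals of $v'$ and of $v(\cdot+s)-v$ vanish, so
\begin{gather*}
-\E\Lambda^p_V=\int\Phi(V')\,dx+\beta\int_{(0,p]}\Omega(s)\,d\rho(s),\\
\Omega(s)=\int\Phi\Bigl(\frac{V(x+s)-V(x)}s\Bigr)dx .
\end{gather*}
For $t\ge\kappa$ we have $\Phi(t)\le C(\sqrt t-1)^2\le C(t-1)^2$. For $s\le1$, Jensen's inequality gives $\Omega(s)\le\int\Phi(V')\,dx\le Ch(V)^2$. For $s>1$ we use $\Omega(s)\le C\omega_v(s)^2/s^2$ and Lemma~\ref{lem:norm}.
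\end{proof}

Let $\mathscr D$ be the set of bi-Lipschitz homeomorphisms $\varphi=\id+u$ with $u'\in L_2$ and $u\in\dH$. It is closed under inversion, since $\varphi^{-1}=\id-u\circ\varphi^{-1}$.

\begin{proposition}\label{prop:D}
Every $\varphi\in\mathscr D$ is a quasi-symmetry of $\Prob$.
\end{proposition}

\begin{proof}
Let $c_n$ be the mean of $u$ over $[-2n,2n]$, and set
\begin{equation*}
\gamma_n(x)=\min\bigl(1,(2-|x|/n)_+\bigr),\qquad v_n=\gamma_n\cdot(u-c_n).
\end{equation*}
On $[-2n,2n]$ we have $|u-c_n|\le2\sqrt n\,\|u'\|_{L_2}$. Thus $v_n'=\gamma_nu'+O(n^{-1/2})\chi_{[-2n,2n]}$. It follows that the norms $\|v_n'\|_{L_2}$ are bounded, and that $1+v_n'\ge\kappa>0$ for all large $n$. Next, for $|x|\le 2n$ and all $y$,
\begin{equation*}
|v_n(x)-v_n(y)|\le|u(x)-u(y)|+|u(x)-c_n|\min(1,|x-y|/n).
\end{equation*}
By Lemma~\ref{lem:norm},
\begin{equation*}
\|v_n\|_\SINE^2\le C\|u\|_\SINE^2+\frac C{n^2}\iint_{[-2n,2n]^2}|u(x)-u(y)|^2dx\,dy\le C\|u\|_\SINE^2 .
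\end{equation*}
Let $\varphi_n=\id+v_n+c_n$. Lemma~\ref{lem:ent} and stationarity give $\Ent((\varphi_n)_*\Prob\mid\Prob)\le C$. Since $\varphi_n=\varphi$ on $[-n,n]$, the processes $(\varphi_n)_*\Prob$ and $\varphi_*\Prob$ have the same restriction to $\varphi([-n,n])$. Therefore $\Ent(\varphi_*\Prob\mid\Prob)\le C$, and $\varphi_*\Prob\ll\Prob$. The same holds for $\varphi^{-1}$.
\end{proof}

\begin{proposition}\label{prop:cells}
A homeomorphism $F$ that fixes every integer and has $h(F)<+\infty$ is a quasi-symmetry of $\Prob$.
\end{proposition}

\begin{proof}
We claim that $\delta(F)\le Ch(F)$, with $C$ depending only on $\beta$. Total variation distance is the supremum of the distances between restrictions to $[-n,n]$, so we may assume that $F=\id$ outside such an interval. Write $F=B^{-1}A$, where
\begin{equation*}
A=\tfrac12(\id+F),\qquad B=\tfrac12(\id+F^{-1}).
\end{equation*}
Then $A'\ge1/2$ and $h(A)\le h(F)$. On $[j,j+1]$ we have
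\begin{equation*}
|F-\id|\le\int_j^{j+1}|F'-1|\,dx\le2\|\sqrt{F'}-1\|_{L_2[j,j+1]},
\end{equation*}
so $\|A-\id\|_\SINE\le Ch(F)$. Lemma~\ref{lem:ent} and Pinsker's inequality give $\delta(A)\le Ch(F)$. The same argument applies to $B$, and the claim follows.

Now let $N_n$ be equal to $F$ on $[-n,n]$ and to the identity elsewhere. Then $h(N_n^{-1}F)\to0$, so $F_*\Prob\ll\Prob$ by the claim, Lemma~\ref{lem:compact} and~\eqref{eq:closure}. The same holds for $F^{-1}$.
\end{proof}

Assume now that $T$ satisfies~\eqref{eq:crit}. From $|t-1|\le(\sqrt t-1)^2+2|\sqrt t-1|$ we see that, for every $L>0$,
\begin{equation}\label{eq:osc}
h(T)<+\infty\quad\text{implies}\quad\sum_{j\in\mathbb Z}o_j^2<+\infty,\qquad o_j=\int_{jL}^{(j+1)L}|T'-1|\,dx .
\end{equation}
Take $L=1$, and let $\varphi$ be the piecewise linear interpolation of $T$ at the integers. On $[j,j+1]$ we have $\varphi'>0$, $|\varphi'-1|\le o_j$ and $|\varphi-T|\le2o_j$. Hence $\varphi\in\mathscr D$. The map $\varphi^{-1}T$ satisfies the assumptions of Proposition~\ref{prop:cells}. So $T$ is a quasi-symmetry, and the first half of Theorem~\ref{thm:beta} is proved.

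\section{Homeomorphisms: necessity}\label{sec:nec}

Let $T=\id+u$ be a homeomorphism such that $T_*\Prob$ and $\Prob$ are not mutually singular. We derive~\eqref{eq:crit}. After a translation, $u(0)=0$. Set $\Q=T^{-1}_*\Prob$, so that $T(X)$ has law $\Prob$ when $X$ has law $\Q$. The measure $\nu=\Prob\wedge\Q$ has mass $\theta>0$.

\subsection{A priori bounds}

Apply~\eqref{eq:means} to $\#_I$ for an interval $I$. By~\eqref{eq:var},
\begin{equation*}
\bigl||T(I)|-|I|\bigr|\le C\sqrt{\log(2+|I|)}+C\sqrt{\log(2+|T(I)|)}.
\end{equation*}
It follows that $|T(I)|\le2|I|+C$, and then that
\begin{equation}\label{eq:sqrtlog}
|u(x)-u(y)|\le C\sqrt{\log(2+|x-y|)}.
\end{equation}
Introduce the function $M(x)=\int_0^x\min(1,T')\,dt$. The intensity of $\nu$ is at most $\min(1,T')$, whereas $\int\#_I\,d\nu\ge\theta|I|-\sqrt{\Var\#_I}$. Therefore, for $x<y$,
\begin{equation}\label{eq:M}
\tfrac\theta2(y-x)-C\le M(y)-M(x)\le\min\bigl(y-x,\,T(y)-T(x)\bigr).
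\end{equation}

\subsection{The cutoff}

For a large integer $n$ set
\begin{gather*}
\gamma(x)=\Bigl(1-\frac{\log(1+|M(x)|)}{\log n}\Bigr)_+,\qquad w=\tfrac12\gamma^2u,\\
\eta(x,y)=\frac{|u(x)|+|u(y)|}2\cdot\Bigl|\frac{\gamma(y)-\gamma(x)}{M(y)-M(x)}\Bigr| .
\end{gather*}
On the diagonal $\eta$ is defined as a limit, which exists at all but three points. The function $w$ is absolutely continuous and has compact support. We measure distances by $M$ so that the cutoff remains harmless where $T'$ is small.

\begin{lemma}\label{lem:cutoff}
We have $\sup\eta\le C/\log n$ and $\E\sum_{x,y\in X}\eta(x,y)^2\le C$, the diagonal terms included.
\end{lemma}

\begin{proof}
Let $p$ be the larger and $q$ the smaller of the numbers $1+|M(x)|$ and $1+|M(y)|$. If $q\ge n$, then $\eta=0$. In general, by~\eqref{eq:sqrtlog} and~\eqref{eq:M},
\begin{equation*}
\eta\le\frac{C\sqrt{\log(1+p)}}{\log n}\cdot\frac{\log(p/q)}{p-q}\le\frac{C\sqrt{\log(1+p)}}{\log n}\cdot\frac{1+\log(p/q)}p .
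\end{equation*}
This proves the first bound. By~\eqref{eq:M}, each set $\{j\le1+|M|<j+1\}$ consists of two intervals of bounded length, so the number of particles in it has a bounded second moment. The expectation is therefore at most a constant times
\begin{equation*}
\frac1{\log n}\sum_{j\le n^2}\frac1{j^2}\sum_{k\le j}\Bigl(1+\log\frac jk\Bigr)^2+\sum_{j>n^2}\sum_{k<n}\frac{\log^3j}{j^2}.
\end{equation*}
The inner sum in the first term is $O(j)$, so both terms are bounded.
\end{proof}

\subsection{Moving the two configurations towards each other}

For $x<y$ put $s=y-x$, $t=T(y)-T(x)$, $z=w(y)-w(x)$. For $x=y$ put $s=1$, $t=T'(x)$, $z=w'(x)$. In both cases the product rule and~\eqref{eq:M} give
\begin{equation*}
z=a(t-s)+e,\qquad a=\frac{\gamma(x)^2+\gamma(y)^2}4\le\frac12,\qquad|e|\le\sqrt{2a}\,\eta\min(s,t).
\end{equation*}
Let $n$ be so large that $\eta\le1/4$. Then $s+z\ge s/4$ and $t-z\ge t/4$. Hence
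\begin{equation*}
V_1=\id+w,\qquad V_2=(T-w)\circ T^{-1}
\end{equation*}
are homeomorphisms equal to the identity outside a compact interval. Next,
\begin{align*}
(s+z)(t-z)&=st+a(1-a)(t-s)^2+(1-2a)(t-s)e-e^2\\
&\ge st+\tfrac a4(t-s)^2-3\eta^2st,
\end{align*}
because $|t-s|\,|e|\le\frac a4(t-s)^2+2\eta^2st$ and $e^2\le\eta^2st$. Consequently,
\begin{equation}\label{eq:gain}
r(x,y):=\log\frac{(s+z)(t-z)}{st}\ge\log\Bigl(1+\frac{a(t-s)^2}{4st}\Bigr)-6\eta^2 .
\end{equation}

For $\nu$-almost every $X$,
\begin{equation}\label{eq:sum}
\Lambda_{V_1}(X)+\Lambda_{V_2}(T(X))=\sum_{x\in X}r(x,x)+\beta\lim_{p\to\infty}\sum_{\substack{x,y\in X\cap[-p,p]\\ x<y}}r(x,y).
\end{equation}
Here we have replaced the window $T^{-1}([-p,p])$ in $\Lambda_{V_2}(T(X))$ by $[-p,p]$. This affects $o(p)$ terms of size $O(1/p)$, since $T(y)/y\to1$ and $X$ has density one on each half-line.

By Lemma~\ref{lem:compact}, $\exp\Lambda_{V_1}(X)$ has integral one under $\Prob$, and $\exp\Lambda_{V_2}(T(X))$ has integral one under $\Q$. Since $\nu\le\Prob$ and $\nu\le\Q$, the positive part of the left-hand side of~\eqref{eq:sum} has $\nu$-integral at most $2$. By Lemma~\ref{lem:cutoff}, the errors $6\eta^2$ in~\eqref{eq:gain} contribute a bounded amount. As $n\to\infty$ we have $a\to1/2$ pointwise, and Fatou's lemma yields
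\begin{equation}\label{eq:energy}
\int\Bigl(\sum_{x\in X}\psi(1,T'(x))+\sum_{\substack{x,y\in X\\x<y}}\psi\bigl(y-x,T(y)-T(x)\bigr)\Bigr)d\nu(X)<+\infty,
\end{equation}
where $\psi(s,t)=\log\bigl(1+\frac{(t-s)^2}{8st}\bigr)$.

\subsection{Conclusion of the proof of Theorem~\ref{thm:beta}}

We have $\psi(1,t)\ge c\min(1,(t-1)^2)$. By~\eqref{eq:energy} and Lemma~\ref{lem:div},
\begin{equation*}
\int\min\bigl(1,(T'-1)^2\bigr)\,dx<+\infty .
\end{equation*}
The same holds for $T^{-1}$, whence $\int_{\{T'>2\}}T'\,dx=|\{(T^{-1})'<1/2\}|<+\infty$. Together these give $h(T)<+\infty$.

Choose $L$ so large that $\Prob(\#_{[0,L]}=0)\le\theta/4$ and, using~\eqref{eq:sqrtlog}, that $|u(y)-u(x)|\le|y-x|/2$ whenever $|y-x|\ge L$. Let $I_j=[jL,(j+1)L]$ and $u_j=u(jL)$. On $I_j$ we have $|u-u_j|\le o_j$, with $o_j$ as in~\eqref{eq:osc}. If $k\ge j+2$, $x\in I_j$ and $y\in I_k$, then
\begin{equation*}
\psi\bigl(y-x,T(y)-T(x)\bigr)\ge c\,\frac{(|u_k-u_j|-o_j-o_k)_+^2}{(k-j)^2}.
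\end{equation*}
Both intervals are occupied on an event of $\nu$-measure at least $\theta/2$. By~\eqref{eq:energy}, the right-hand sides therefore have a finite sum over $k\ge j+2$. Since $\sum o_j^2<+\infty$ and $|u_{j+1}-u_j|\le o_j$, we obtain
\begin{equation*}
\sum_{j,k\in\mathbb Z}\frac{(|u_k-u_j|+o_j+o_k)^2}{1+(k-j)^2}<+\infty .
\end{equation*}
Lemma~\ref{lem:norm} now gives $u\in\dH$. Theorem~\ref{thm:beta} is proved.\qed

\section{Borel automorphisms: proof of Theorem~\ref{thm:main}}\label{sec:borel}

From now on $\Prob=\Prob_\SINE$. The functions $e_j=\SINE(\cdot,j)$, $j\in\mathbb Z$, form an orthonormal basis of $\PW$. Let $\SINE_n$ be the projection onto the span of the $e_j$ with $|j|\le n$. Recall that if $K$ has rank $m$ and $f_1,\dots,f_m$ is an orthonormal basis of its range, then $\Prob_K$ has density $|\Psi|^2$, where $\Psi=(m!)^{-1/2}\det(f_i(x_j))$ is the Slater determinant. If $J_T$ is locally integrable, then $T^{-1}_*\Prob=\Prob_{K_T}$, where
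\begin{equation*}
K_T=U_T\SINE U_T^*,\qquad K_T(x,y)=\sqrt{J_T(x)J_T(y)}\;\SINE(T(x),T(y)).
\end{equation*}

\subsection{Sufficiency}

\begin{lemma}\label{lem:HS}
Let $K,K'$ be locally trace class orthogonal projections. The total variation distance between $\Prob_K$ and $\Prob_{K'}$ is at most $\|K-K'\|_\HS$. If $K-K'$ is Hilbert--Schmidt and has operator norm less than $1$, then $\Prob_K$ and $\Prob_{K'}$ are not mutually singular.
\end{lemma}

\begin{proof}
We may assume that $K-K'$ is Hilbert--Schmidt and $\|K-K'\|<1$. Since $K-KK'K=K(K-K')^2K$, the range of $K$ has an orthonormal basis $f_j$ with
\begin{equation*}
KK'f_j=c_j^2f_j,\qquad 0<c_j\le1,\qquad\sum_j(1-c_j^2)\le\|K-K'\|_\HS^2 .
\end{equation*}
The vectors $f_j'=K'f_j/c_j$ are orthonormal, and they span $\Ran K'$ because $\|K-K'\|<1$. Moreover, $\langle f_i,f_j'\rangle=c_j\delta_{ij}$. The Slater determinants $\Psi,\Psi'$ of the first $m$ vectors of these bases have inner product $c_1\cdots c_m$, so
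\begin{equation*}
\frac12\int\bigl||\Psi|^2-|\Psi'|^2\bigr|\le\frac12\|\Psi-\Psi'\|\,\|\Psi+\Psi'\|\le\Bigl(1-\prod_jc_j^2\Bigr)^{1/2}.
\end{equation*}
The right-hand side is less than $1$ and at most $\|K-K'\|_\HS$. As $m\to\infty$, the corresponding projections converge to $K$ and $K'$ locally in trace norm, so the processes converge weakly. Total variation distance is lower semicontinuous under weak convergence.
\end{proof}

Let $\mathscr L$ be the set of automorphisms $F$ with
\begin{equation*}
\lambda(F)^2:=h(F)^2+\int\min\bigl(1,|F(x)-x|^2\bigr)\,dx<+\infty .
\end{equation*}
It is closed under inversion, because $J_F\le2+2(\sqrt{J_F}-1)^2$.

\begin{proposition}\label{prop:L}
Every $F\in\mathscr L$ is a quasi-symmetry of the sine-process.
\end{proposition}

\begin{proof}
By the reproducing property of $\SINE$, with an absolute constant $C$,
\begin{equation}\label{eq:US}
\begin{split}
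\|(U_F-1)\SINE\|_\HS^2&=\int\Bigl((\sqrt{J_F}-1)^2+2\sqrt{J_F}\,\bigl(1-\SINE(F(x),x)\bigr)\Bigr)dx\\
&\le C\lambda(F)^2 .
\end{split}
\end{equation}
Since $\|K_F-\SINE\|_\HS\le2\|(U_F-1)\SINE\|_\HS$, Lemma~\ref{lem:HS} gives $\delta(F)\le C\lambda(F)$ for all $F\in\mathscr L$.

For an interval $I=[-R,R]$ we have $|I\,\triangle\,F^{-1}(I)|\to0$ as $R\to\infty$. Indeed, for any $\varepsilon>0$ the set $\{|F(x)-x|>\varepsilon\}$ has finite measure, so its contribution tends to zero by dominated convergence. The other points of the symmetric difference lie within $\varepsilon$ of $\pm R$. Likewise $|I\,\triangle\,F(I)|\to0$.

Let $I=[-n,n]$, $I'=[-n+1/n,n-1/n]$ and $A=I'\cap F^{-1}(I')$. The sets $I\setminus A$ and $I\setminus F(A)$ have positive measure. So there is an automorphism $N_n$ equal to $F$ on $A$ and to the identity outside $I$. The map $F_n=N_n^{-1}F$ is the identity on $A$ and coincides with $F$ outside $I\cup F^{-1}(I)$. It takes the remaining set $B=(I\cup F^{-1}(I))\setminus A$ onto $(I\cup F(I))\setminus A$. The measures of these two sets tend to zero, and the contribution of $B$ to $\lambda(F_n)^2$ is at most $2|B|+|F_n(B)|$. Thus $\lambda(F_n)\to0$, and $F_*\Prob\ll\Prob$ by Lemma~\ref{lem:compact} and~\eqref{eq:closure}. The same holds for $F^{-1}$.
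\end{proof}

Let $T$ satisfy (c). Write $u=u_0+u_1$ as in Lemma~\ref{lem:norm}. Then $\varphi=\id+u_0$ belongs to $\mathscr D$, and $\varphi^{-1}\circ(\pm T)$ belongs to $\mathscr L$. Hence
\begin{equation}\label{eq:factor}
T=\pm\varphi\circ F,\qquad\varphi\in\mathscr D,\quad F\in\mathscr L .
\end{equation}
By Propositions~\ref{prop:D} and~\ref{prop:L}, (c) implies (a). Clearly (a) implies (b).

\subsection{Necessity}

We need a variance bound for functionals of pairs of particles.

\begin{lemma}\label{lem:pairs}
Let $g$ be a bounded symmetric real function vanishing outside $B\times B$, where $|B|<+\infty$. Assume that $|\{y:g(x,y)\ne0\}|\le4$ for every $x$. Then the functional $W_g(X)=\sum_{x,y\in X,\,x\ne y}g(x,y)$ satisfies $\Var W_g\le20\|g\|_{L_2(\R^2)}^2$.
\end{lemma}

\begin{proof}
The kernels $\SINE_n$ converge to $\SINE$ pointwise and boundedly, so it suffices to prove the bound for $\Prob_{\SINE_n}$. Let $\Psi$ be the Slater determinant of this process, and let $\Pi_i$ denote $\SINE_n$ acting in the $i$-th variable. On antisymmetric functions the operator $\sum_i(1-\Pi_i)$ has nonnegative integer spectrum, and its kernel is spanned by $\Psi$. Therefore
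\begin{equation*}
\Var W_g=\|W_g\Psi\|^2-|\langle W_g\Psi,\Psi\rangle|^2\le\sum_i\|(1-\Pi_i)W_g\Psi\|^2 .
\end{equation*}
The terms of $W_g$ that do not involve $x_i$ commute with $\Pi_i$, and $\Pi_i\Psi=\Psi$. So the right-hand side is at most
\begin{equation*}
\sum_i\E\Bigl(2\sum_{j\ne i}g(x_i,x_j)\Bigr)^2\le4\iint g^2\,dx\,dy+4\int\Bigl(\int|g|\,dy\Bigr)^2dx,
\end{equation*}
since all correlation functions are at most $1$ by Hadamard's inequality. Apply the Cauchy--Schwarz inequality to the last term.
\end{proof}

Assume (b). Set $\Q=T_*^{-1}\Prob$ and $J=J_T$. We prove (c) in four steps.

\smallskip
1. \emph{The Jacobian.} Let $f=(J-1)/(J+1)$ on the set $\{|x|\le n,\ J\le n\}$ and $f=0$ elsewhere. Put $m=\int f^2(J+1)\,dx$. Then $\E_\Q S_f-\E_\Prob S_f=m$. The variances of $S_f$ under $\Prob$ and $\Q$ are at most $\int f^2$ and $\int f^2J$. So~\eqref{eq:means} gives $m\le C\sqrt m$. Letting $n\to\infty$, we get
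\begin{equation*}
h(T)^2\le\int\frac{(J-1)^2}{J+1}\,dx<+\infty .
\end{equation*}
In particular, the set $G=\{1/2\le J\le2\}$ has a complement of finite measure, and $J-1\in L_2(G)$.

\smallskip
2. \emph{Pair correlations.} For $x,y\in G\cap[-n,n]$ with $|x-y|\le1$ put
\begin{equation*}
g(x,y)=J(x)J(y)\bigl(1-\SINE(T(x),T(y))^2\bigr)-\bigl(1-\SINE(x,y)^2\bigr),
\end{equation*}
and put $g=0$ elsewhere. Then $\E_\Q W_g-\E_\Prob W_g=\|g\|_{L_2}^2$. Lemma~\ref{lem:pairs} applies to $g$ and to $g(T^{-1}(\cdot),T^{-1}(\cdot))$, so both variances of $W_g$ are at most $C\|g\|_{L_2}^2$. By~\eqref{eq:means}, $\|g\|_{L_2}$ is bounded uniformly in $n$. In view of Step~1,
\begin{equation}\label{eq:pair}
\iint_{|x-y|\le1}\bigl(\SINE(T(x),T(y))^2-\SINE(x,y)^2\bigr)^2dx\,dy<+\infty .
\end{equation}
As a function of $t^2$, the quantity $\SINE(t,0)^2$ has a strictly negative derivative for $|t|\le3/4$. For $|t|\ge3/4$ it is at most $16/(9\pi^2)$, which is less than its value $4/\pi^2$ at $t=1/2$. Hence
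\begin{equation*}
|\SINE(t,0)^2-\SINE(s,0)^2|\ge c\min(1,|t^2-s^2|)\qquad\text{for }|s|\le\tfrac12,\ t\in\R .
\end{equation*}
Set $I_j=[j/4,\,j/4+1/2]$ and
\begin{equation*}
d(x,y)=\min\bigl(1,|(T(x)-T(y))^2-(x-y)^2|\bigr),\qquad\varepsilon_j=\iint_{I_j^2}d^2\,dx\,dy .
\end{equation*}
Then~\eqref{eq:pair} gives $\sum_j\varepsilon_j<+\infty$.

\smallskip
3. \emph{Local isometries.} We claim that for all large $|j|$ there is an isometry $\iota_j$ of $\R$ with
\begin{equation}\label{eq:iso}
\int_{I_j}\min\bigl(1,|T-\iota_j|^2\bigr)\,dx\le C\varepsilon_j .
\end{equation}
By averaging, there are $a$ in the first quarter of $I_j$ and $b$ in the last quarter such that
\begin{equation*}
d(a,b)^2+\int_{I_j}\bigl(d(x,a)^2+d(x,b)^2\bigr)\,dx\le C\varepsilon_j .
\end{equation*}
Composing $T$ with isometries on both sides, we may assume that $a=T(a)=0$, $b\ge1/4$ and $T(b)\ge0$. For small $\varepsilon_j$ we have $|T(b)-b|\le4d(a,b)\le1/8$. If $d(x,a)<1$ and $d(x,b)<1$, the identity $2pq=p^2+q^2-(p-q)^2$ gives
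\begin{equation*}
2|T(x)T(b)-xb|\le d(x,a)+d(x,b)+d(a,b).
\end{equation*}
Thus $\min(1,|T(x)-x|)\le C(d(x,a)+d(x,b)+d(a,b))$ for all $x\in I_j$, and~\eqref{eq:iso} follows.

\smallskip
4. \emph{Gluing.} Compare $\iota_j$ and $\iota_{j+1}$ on $I_j\cap I_{j+1}$, using~\eqref{eq:iso}. For large $|j|$ they have the same orientation, so $\iota_j(x)=\sigma_\pm x+c_j$ as $j\to\pm\infty$, with signs $\sigma_\pm$. Moreover, $(c_{j+1}-c_j)^2\le C(\varepsilon_j+\varepsilon_{j+1})$, and hence $c_j=o(|j|)$. If $\sigma_+\ne\sigma_-$, then by~\eqref{eq:iso} some half-line has a preimage of finite measure. This is impossible, since $|T(B)|\le2|B|+2h(T)^2$. Replacing $T$ by $-T$ if necessary, we have $\sigma_+=\sigma_-=1$.

Let $u_0$ be the piecewise linear function with nodes $u_0(j/4)=c_j$, $|j|\ge j_0$. Then $u_0'\in L_2$, and $|u_0'|\le1/2$ if $j_0$ is large. By~\eqref{eq:iso}, the bi-Lipschitz homeomorphism $\varphi=\id+u_0$ satisfies
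\begin{equation*}
\int\min\bigl(1,|T-\varphi|^2\bigr)\,dx<+\infty .
\end{equation*}
So $\varphi^{-1}T\in\mathscr L$, and $T_*\Prob$ is equivalent to $\varphi_*\Prob$ by Proposition~\ref{prop:L}. Thus $\varphi_*\Prob$ and $\Prob$ are not mutually singular, and Theorem~\ref{thm:beta} gives $u_0\in\dH$. Finally, the set $\{|T-\varphi|>1\}$ has finite measure, and $T-\varphi$ is square-integrable on its complement. This is (c), and Theorem~\ref{thm:main} is proved.\qed

\section{Palm measures and the index}

The measure $\Prob^{q_1,\dots,q_k}$ is determinantal, and its kernel is the projection onto the functions in $\PW$ vanishing at $q_1,\dots,q_k$~\cite{ST}. Palm measures of the sine-process of the same order are equivalent~\cite{B-quasi}. We write $\Prob^{(k)}$ for any one of order $k$, with $\Prob^{(0)}=\Prob$. For a subspace $B$, let $\Pi_B$ be the orthogonal projection onto it.

\begin{lemma}\label{lem:codim}
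If $B\subset\PW$ and $\dim B=k$, then $\Prob_{\SINE-\Pi_B}\ll\Prob^{(k)}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:HS} and approximation, we may assume that $B\subset\Ran\SINE_N$ for some $N$. For $n\ge N$, the Slater determinant of $\SINE_n-\Pi_B$ equals $\sum_A\alpha_A\Psi_A$. Here $A$ runs over the $k$-element subsets of $\{-N,\dots,N\}$, $\sum|\alpha_A|^2=1$, and $\Psi_A$ is the Slater determinant of the $e_j$ with $|j|\le n$, $j\notin A$. Its squared modulus is at most $\sum_A|\Psi_A|^2$. Letting $n\to\infty$ gives $\Prob_{\SINE-\Pi_B}\le\sum_A\Prob^A$.
\end{proof}

For an increasing bi-Lipschitz homeomorphism $\varphi$ define
\begin{equation*}
L_\varphi(x,y)=\frac{\sin\pi(\varphi(x)-\varphi(y))}{\pi(x-y)} .
\end{equation*}
The kernel $K_\varphi-L_\varphi$ is the product of $\SINE(\varphi(x),\varphi(y))=O((1+|x-y|)^{-1})$ and of
\begin{equation*}
\sqrt{\varphi'(x)\varphi'(y)}-\frac{\varphi(x)-\varphi(y)}{x-y}.
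\end{equation*}
For fixed $y-x$, the last expression has norm at most $C\|\varphi'-1\|_{L_2}$ in $L_2(dx)$. Thus, with $C$ depending only on the bi-Lipschitz constant,
\begin{equation}\label{eq:KL}
\|K_\varphi-L_\varphi\|_\HS\le C\|\varphi'-1\|_{L_2}.
\end{equation}

\begin{proposition}\label{prop:tau}
Let $\tau(x)=x-\frac1\pi\arctan(x/R)$. If $R$ is large, then $\tau^{-k}_*\Prob$ is equivalent to $\Prob^{(k)}$ for all $k\ge1$.
\end{proposition}

\begin{proof}
1. Put $b(x)=e^{-i\arctan(x/R)}$, so that $b^2=(R-ix)/(R+ix)$. Then
\begin{equation*}
b(x)L_\tau(x,y)\overline{b(y)}=\frac{e^{i\pi(x-y)}b(x)^2\overline{b(y)}^2-e^{-i\pi(x-y)}}{2\pi i(x-y)}=\SINE(x,y)-\xi(x)\overline{\xi(y)},
\end{equation*}
where
\begin{equation*}
\xi(x)=\sqrt{\frac R\pi}\,\frac{e^{i\pi x}}{R+ix}=\sqrt{\frac R\pi}\int_0^\infty e^{i(\pi-t)x}e^{-Rt}\,dt .
\end{equation*}
We have $\|\xi\|=1$, $\|\xi-\SINE\xi\|=e^{-2\pi R}$ and $\|\tau'-1\|_{L_2}=O(R^{-1/2})$. Let $B$ be the line spanned by $\SINE\xi$. By~\eqref{eq:KL}, for large $R$,
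\begin{equation*}
\|bK_\tau\overline b-(\SINE-\Pi_B)\|_\HS<1 .
\end{equation*}
The kernels $bK_\tau\overline b$ and $K_\tau$ define the same process. By Lemmas~\ref{lem:HS} and~\ref{lem:codim}, the measures $\tau_*^{-1}\Prob$ and $\Prob^{(1)}$ are not mutually singular.

2. Call a process \emph{regular} if its tail $\sigma$-algebra is trivial and, for every interval $I=[-n,n]$, the configuration $X\setminus I$ determines $\#_I$ and the conditional law of the particles in $I$ is equivalent to the Lebesgue measure. The sine-process has a trivial tail~\cite{OO,Lyons,BQS}. So $\Prob$ and $\tau_*^{-1}\Prob$ are regular by~\eqref{eq:DLR}. By Campbell's formula, for almost every $q\in(-1,1)$ and every $n$, the law of $X\setminus I$ under $\Prob^q$ is absolutely continuous with respect to its law under $\Prob$, and the conditional law in $I$ is obtained from~\eqref{eq:DLR} by fixing one particle at $q$. Hence $\Prob^{(1)}$ is regular too.

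Two regular measures $\mu_1,\mu_2$ are either equivalent or mutually singular. Indeed, put $\mu=\mu_1+\mu_2$. For every $n$, the event $A=\{d\mu_2/d\mu>0\}$ is determined modulo $\mu$ by $X\setminus I$ and $\#_I$, because the conditional laws of $\mu_1$ and $\mu_2$ given these data have the same null sets. Modulo $\mu_1$, the event $A$ is therefore a tail event. So either $\mu_1\perp\mu_2$ or $\mu_1\ll\mu_2$, and we may interchange the two measures. This proves the proposition for $k=1$.

3. For a measure $\mu$ on configurations put
\begin{equation*}
\partial\mu(A)=\int\sum_{x\in X}\chi_A(X\setminus\{x\})\,d\mu(X).
\end{equation*}
The null sets of $\partial\mu$ depend only on those of $\mu$, and $\partial$ commutes with automorphisms. By the definition of Palm measures, $\partial^k\Prob$ has the same null sets as $\Prob^{(k)}$. Writing $\sim$ for equality of null sets, we get by induction
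\begin{equation*}
\tau_*^{-k}\Prob\sim\tau_*^{-(k-1)}\partial\Prob=\partial\,\tau_*^{-(k-1)}\Prob\sim\partial^k\Prob .\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:palm}]
By Proposition~\ref{prop:tau} and Theorem~\ref{thm:main}, the measures $T_*\Prob$ and $\Prob^{(k)}$ are equivalent if $\tau^kT$ satisfies (c), and are mutually singular otherwise. It remains to compare (c) for $\tau^kT$ with the condition of Theorem~\ref{thm:palm} for $T$. Since $h(\tau)<+\infty$, the conditions on the Jacobians agree. Since $\tau$ is odd, it suffices to consider the plus sign. By Lemma~\ref{lem:norm}, either condition implies that $T(x)/x\to1$ as $|x|\to\infty$ outside a set of finite measure. Also,
\begin{equation*}
\tau^k(y)=y-\tfrac k2\sgn y+O\bigl((1+|y|)^{-1}\bigr).
\end{equation*}
So $\tau^kT-T+k\chi_{(0,+\infty)}-k/2$ is square-integrable outside a set of finite measure, and the two conditions are equivalent.
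\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fock}]
The automorphisms with the two stated properties form a group. It contains the reflection and, by~\eqref{eq:US}, the set $\mathscr L$. Let $\varphi=\id+u\in\mathscr D$. Since $|L_\varphi-\SINE|\le|u(x)-u(y)|/|x-y|$, the bound~\eqref{eq:KL} and Lemma~\ref{lem:norm} give
\begin{equation*}
\|K_\varphi-\SINE\|_\HS\le C\bigl(\|u'\|_{L_2}+\|u\|_\SINE\bigr).
\end{equation*}
If the left-hand side is less than $1$, then $\SINE U_\varphi|_\PW$ is invertible. Every $\varphi\in\mathscr D$ is a product of maps for which this is so, namely of the maps $\varphi_{t'}\varphi_t^{-1}$ with $\varphi_t=\id+tu$ and $t'-t$ small. By~\eqref{eq:factor}, our group contains all quasi-symmetries.

Conversely, let $T$ have the two properties. The function $K_T(x,\cdot)$ has norm $\sqrt{J_T(x)}$ in $L_2$, so $h(T)\le\|K_T-\SINE\|_\HS$ and $K_T$ is locally trace class. Since the index is zero, the subspaces
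\begin{equation*}
A=\Ran K_T\cap\PW^\perp,\qquad B=\PW\cap\ker K_T
\end{equation*}
have the same finite dimension $k$. The difference of the projections $K_T-\Pi_A$ and $\SINE-\Pi_B$ is Hilbert--Schmidt and has no eigenvalues $\pm1$, so its norm is less than $1$. By Lemma~\ref{lem:HS}, the corresponding processes are not mutually singular. By Lemma~\ref{lem:codim}, applied to $U_T^*A$ and to $B$, they are absolutely continuous with respect to $T_*^{-1}\Prob^{(k)}$ and $\Prob^{(k)}$ respectively. Proposition~\ref{prop:tau} and Theorem~\ref{thm:main}, applied to $\tau^kT\tau^{-k}$, now show that $T$ preserves the class of $\Prob^{(k)}$.

By Campbell's formula, the class of $\Prob$ is obtained from that of $\Prob^{(k)}$ by adding $k$ independent particles with a positive density. This operation on measure classes commutes with automorphisms, so $T$ preserves the class of $\Prob$.
\end{proof}

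\end{document}
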